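# Learning-Rate Laws from the Training Loss for Linear Multi-Path Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth laws for the learning rate, such as the $-3/2$ law, are derived from the size of the first feature update. They are then used to predict the learning rate that minimizes the loss after many steps. We analyze this tuned learning rate directly, for wide linear networks with Gaussian initialization and a general loss. To every feedforward computation graph with nonnegative merge weights we attach a scale $\tau$, the value of an explicit geometric program. We prove that $\tau$ determines the exponent of the tuned learning rate at every growing, subpolynomial training horizon. For plain networks of depth $L$, the exponent is $-1$ after one step and $-3/2$ after any fixed number $T\ge2$ of steps. When $\log L\ll T\ll\sqrt L/\log^2L$, the tuned rate is asymptotic to $\kappa L^{-3/2}/T$ for a universal constant $\kappa$. The $-3/2$ law fails for training to convergence: divergence then begins by $O(L^{-2}\log^2L)$ for every output scale from mean-field to lazy, and order $L^{-2}$ is attainable. At fixed horizons, residual networks realize every exponent between $-3/2$ and $-1$.

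## 1 Introduction

Tuning a large model is expensive, so learning rates are often tuned on a small model and then rescaled. For width, the rescaling is supplied by the maximal update parametrization, $\mu$P (Yang et al., 2021). For depth, Jelassi et al. (2023) found that the first linearized feature update of a ReLU MLP has unit size when $\eta\asymp L^{-3/2}$. Wu et al. (2026) proposed this exponent as a shared law for CNNs, ResNets and Transformers. Zhang et al. (2026) replaced depth by a graph coefficient, under closure assumptions.

These derivations concern one step, while the experiments select $\eta$ by the training loss after many steps. The two criteria can disagree. For linear MLPs, Hayou (2026) proved that the learning rate minimizing the loss after one step is proportional to $1/L$. At the scale $L^{-3/2}$, the first step does not lower the loss at all in the large-depth limit (Chizat and Netrapalli, 2024). Wu et al. ask for a rule that applies to general computation graphs, and Zhang et al. ask for a rigorous link to learning-rate selection over full training.

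We address both questions for linear networks, the setting of Hayou's proof of width transfer. At infinite width there is a basis in which the initial weights and the early updates have nonnegative entries. Training is then a monotone dynamical system, and we can follow it for a growing number of steps. No closure or independence assumption is used.

**Main contributions.**

- We define a scale $\tau(G)$ for every graph $G$ and prove that it gives the exponent of both the tuned learning rate and the divergence threshold at growing, subpolynomial horizons (Theorem 1).
- We evaluate this scale for residual networks of every branch strength, with bounds at every horizon (Theorem 2).
- We derive the $-3/2$ law for linear MLPs and CNNs from the loss itself, with a limiting constant (Theorem 3).
- We show that the exponent becomes $-2$, up to logarithms, when training must remain stable until convergence and the output scale is chosen optimally (Theorem 4).

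**Organization.** Sec. 2 discusses earlier work. Sec. 3 gives the model and the theorems, and Sec. 4 compares them with one-step rules. Secs. 5 and 6 give conclusions and limitations. The proofs are in Appendices A–E.

## 2 Related Works

**Maximal-update rules for depth and graphs.** Chen et al. (2024) derive a path-sum rule from a one-step criterion. Bordelon et al. (2024) and Yang et al. (2024) identify depth-$\mu$P for residual branches of size $L^{-1/2}$. Their scaling predicts the exponent $-1$ that we prove in that case. Chizat and Netrapalli (2024) propose an output multiplier $\sqrt L$ with $\eta\asymp L^{-2}$, from an analysis at initialization. Theorem 4 shows that this learning rate is optimal up to logarithms for long runs.

**Rigorous hyperparameter transfer.** Hayou (2026) proves that the optimal learning rate of a linear MLP converges with width, and computes the limit for one step. Pang et al. (2026) solve two steps in shallow linear networks. Sakai and Imaizumi (2026) and Wen et al. (2026) study width transfer at growing horizons. Zhang and Hayou (2026) show that width and depth limits commute in linear ResNets at fixed horizons. To our knowledge, the depth exponent of the tuned rate of plain networks was not known beyond the first step, and no loss-based law was known for general graphs.

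**Dynamics of linear networks.** Chizat et al. (2024) describe wide linear networks by deterministic operators on $\ell^2$. Our representation is a graph version of theirs, written with Voiculescu's circular operators. Bordelon and Pehlevan (2025) derive mean-field equations for correlations and responses, and the recursion in Appendix D is a special case. Marion and Chizat (2024) prove that the sharpness of minimizers grows at least linearly in depth. Appendix E uses the lazy-training argument of Chizat et al. (2019) and Du and Hu (2019).

## 3 Methods

### 3.1 Initialization and architectural conventions

**Graphs.** A graph $G$ has $m$ trainable $n\times n$ matrices $W_1,\dots,W_m$, listed in topological order. The input $a_e$ of $W_e$ and the network output are

$$
a_e(x)=\alpha_eUx+\sum_{k<e}M_{ek}W_ka_k(x),\qquad
f(x)=\gamma\,v^\top\sum_e\omega_eW_ea_e(x)=\langle w,x\rangle. \tag{1}
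$$

The coefficients $\alpha_e,M_{ek},\omega_e$ are nonnegative, and every matrix lies on some input–output path with positive coefficients. This covers skip connections, parallel branches and weighted fusion. It also covers concatenation, since a matrix applied to a concatenation is a sum of separate matrices. A direct term $v^\top Ux$ vanishes at infinite width and is omitted.

**Initialization.** All entries are independent centered Gaussians. Those of $W_e$ have variance $\sigma_e^2/n$, with $\sigma_e>0$. The embedding $U\in\mathbb R^{n\times d}$ and the readout $v\in\mathbb R^n$ have variance $1/n$ and are frozen. The output multiplier satisfies $\gamma\ge1$. The choice $\gamma=1$ is $\mu$P, and large $\gamma$ is the lazy regime.

**Training.** We run gradient descent on $W_1,\dots,W_m$ with learning rate $\eta$ and loss $\mathcal L(w)$. We assume that $\mathcal L$ is $C^1$, that $\mathcal L(w)\to\infty$ as $|w|\to\infty$, and that $\nabla\mathcal L(0)\neq0$. Least squares with any full-rank design and a nonzero solution is an example. By rescaling $\eta$ we normalize $|\nabla\mathcal L(0)|=1$.

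We write $w_t(\eta)$ for the predictor after $t$ steps in the limit $n\to\infty$ (Lemma 1). Constants $c,C>0$ depend only on $\mathcal L$ and on the level $\bar{\mathcal L}$ below. In particular, they do not depend on the graph.

### 3.2 Tuned learning rates and the graph scale

**The sweep.** Fix a divergence level $\bar{\mathcal L}>\mathcal L(0)$. A sweep raises $\eta$ until a run diverges, and keeps the best rate seen:

$$
\eta_{\max}(T)=\inf\Big\{\eta>0:\max_{t\le T}\mathcal L(w_t(\eta))>\bar{\mathcal L}\Big\},\qquad
\eta^\star(T)\in\operatorname*{argmin}_{0\le\eta\le\eta_{\max}(T)}\mathcal L(w_T(\eta)).
$$

Our bounds hold for every choice of minimizer.

**The graph scale.** Let $\mathcal I=\{\pm1,\dots,\pm m\}$. The index $e$ refers to the forward pass through $W_e$, and $-e$ to the backward pass. Put $\sigma_{-e}=\sigma_e$. Define a matrix $\mathsf M$ with rows in $\mathcal I$ and columns in $\mathcal I\cup\{u,v\}$ by

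$$
\mathsf M_{ek}=\mathsf M_{-k,-e}=M_{ek},\qquad \mathsf M_{eu}=\alpha_e,\qquad \mathsf M_{-e,v}=\omega_e,
$$

with all other entries zero. Call $s>0$ *feasible* if there are nonnegative numbers $h_i,q_i,X_{ij}$ such that

$$
\begin{aligned}
X_{ij}&\ge\mathsf M_{ij}+\sum_{k\in\mathcal I}\mathsf M_{ik}\,q_k\,X_{-k,j}, &&\text{(P1)}\\
q_i&\ge s\,h_i+\sigma_i^2X_{i,-i}, &&\text{(P2)}\\
h_i&\ge X_{iu}^2+X_{iv}^2+\sum_{k\in\mathcal I}\sigma_k^2X_{ik}^2h_k, &&\text{(P3)}\\
1&\ge s\sum_{e=1}^m h_eh_{-e}, &&\text{(P4)}
\end{aligned}
$$

for all $i\in\mathcal I$ and $j\in\mathcal I\cup\{u,v\}$. We define $\tau(G)$ as the supremum of the feasible $s$.

This is a geometric program in $O(m^2)$ variables, so it is convex in logarithmic coordinates. It involves neither the width nor the data. It describes one *implicit* gradient step of size $s$ on the network output (Appendix B.1). The $h_i$ bound squared feature norms, and $q_i$ and $X_{ij}$ record the feedback between the forward and backward passes.

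### 3.3 Learning-rate scaling for arbitrary graphs

**Setup.** Let $h_i^0>0$ be the squared forward and backward norms at initialization. They solve

$$
h_i^0=\mathsf M_{iu}^2+\mathsf M_{iv}^2+\sum_k\sigma_k^2\mathsf M_{ik}^2h_k^0.
$$

Put $\mathfrak m=\max\{2,\ m,\ 1/\tau(G),\ \max_i1/h_i^0\}$. If all $h_i^0$, $1/h_i^0$ and $1/\sigma_e$ are polynomially bounded in $m$, then so is $\mathfrak m$ (Appendix B.2).

**Theorem 1 (Graph law).** *Let $\gamma=1$. For every graph $G$ and every $T\ge2$,*

$$
\frac{c\,\tau(G)}{T}\ \le\ \eta^\star(T)\ \le\ \eta_{\max}(T)\ \le\ \tau(G)\,\mathfrak m^{C/T}e^{C\sqrt{\log\mathfrak m}}.
$$

*Hence both rates equal $\tau(G)\,m^{o(1)}$ along any family with $\mathfrak m=m^{O(1)}$, $T\to\infty$ and $T=m^{o(1)}$.*

*Moreover, there is $c_0>0$, depending only on $\mathcal L$, with the following property. For every $T\ge2\lceil\log\mathfrak m\rceil$, the smallest learning rate that lowers the loss by $c_0$ in $T$ steps lies between $c\,\tau(G)/T$ and $C\,\tau(G)\log\mathfrak m/T$.*

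**Proof.** See Appendices A and B.

### 3.4 Depthwise learning-rate scaling for residual networks

**Setup.** For $0<\beta\le1$ and $\rho=\sqrt{1-\beta^2}$, consider

$$
f(x)=\gamma\,v^\top(\rho I+W_L)\cdots(\rho I+W_1)Ux,\qquad \sigma_\ell=\beta. \tag{2}
$$

The case $\beta=1$ is the plain MLP. Define

$$
D=1+\beta^2L,\qquad \lambda=\log(eD).
$$

**Theorem 2 (Residual networks).** *For $L\ge3$ we have $\tau(G)=\Theta\big(1/(L\sqrt D)\big)$, with absolute constants. For all $\gamma\ge1$ and $T\ge2$,*

$$
\frac{c}{\gamma L(\gamma+\sqrt D)\,T}\ \le\ \eta^\star(T)\ \le\ \eta_{\max}(T)\ \le\ \frac{C\lambda}{\gamma L\sqrt D\,T}+\frac{C\lambda^2}{LD}.
$$

*If $T\ge C\lambda$, the factor $\lambda$ in the first term on the right can be dropped.*

**Proof.** See Appendix C.

### 3.5 Depthwise learning-rate scaling for MLPs and CNNs

**Theorem 3 (The $-3/2$ law).** *Let $\beta=\gamma=1$. There is an absolute constant $\kappa\in(0,\infty)$ such that, if $L\to\infty$, $T/\log L\to\infty$ and $T\log^2L/\sqrt L\to0$, then*

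$$
T L^{3/2}\,\eta^\star(T)\to\kappa\qquad\text{and}\qquad TL^{3/2}\,\eta_{\max}(T)\to\kappa.
$$

**Proof.** See Appendix D.

The loss and the data enter the limit only through the normalization $|\nabla\mathcal L(0)|=1$.

The theorem also covers linear CNNs with stride one, circular padding and global average pooling. Spatial averaging turns a convolution with $k$ taps into the sum of its taps, and all taps receive the same gradient. With fan-in initialization, such a CNN trains exactly as an MLP with learning rate $k\eta$.

### 3.6 Depthwise learning-rate scaling for training to convergence

**Theorem 4 (Long runs).** *In the network (2) with $L\ge3$,*

$$
\eta_{\max}(T)\le\frac{C\lambda^2}{LD}\qquad\text{for all }\gamma\ge1\text{ and }T\ge\max\{2,\sqrt D\}.
$$

*Conversely, let $\mathcal L$ be strongly convex with Lipschitz gradient. There is a constant $C_0$, depending only on $\mathcal L$, such that for $\gamma=C_0\sqrt D$ and every $\eta\le c/(LD)$ the loss decreases monotonically, and*

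$$
\mathcal L(w_t)-\min\mathcal L\le(1-c\,\eta LD)^t\,\big(\mathcal L(0)-\min\mathcal L\big).
$$

*In particular, for plain networks with such a loss, $\sup_{\gamma\ge1}\inf_T\eta_{\max}(T)=L^{-2+o(1)}$.*

**Proof.** See Appendix E.

## 4 Comparison with One-Step Rules

**Plain networks.** The table gives the order of $\eta^\star(T)$ and $\eta_{\max}(T)$ under $\mu$P. The first row follows from $w_1=-\eta L\nabla\mathcal L(0)$, as in Hayou (2026).

| Horizon | Learning rate |
|---|---|
| $T=1$ | $\Theta(L^{-1})$ |
| fixed $T\ge2$ | between $cL^{-3/2}/T$ and $CL^{-3/2}\log L$ |
| $\log L\ll T\ll\sqrt L/\log^2L$ | $(\kappa+o(1))\,L^{-3/2}/T$ |
| $T\ge\sqrt{L+1}$ | $O(L^{-2}\log^2L)$ |

The maximal-update criterion therefore gives the right exponent at every fixed horizon from the second step on. It overestimates the safe learning rate for long runs by a factor of at least order $\sqrt L/\log^2L$.

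**Residual networks.** For $\beta=L^{-a}$ with $0\le a\le1/2$, Theorem 2 gives the exponent $a-3/2$ at fixed $T\ge2$. The ResNet initialization of Wu et al. (2026) corresponds to blocks $I+W_\ell$ with $\sigma_\ell^2=1/L$. After multiplying $\eta$ by $L/(L+1)$, this is (2) with $\beta^2=1/(L+1)$ and $\gamma=(1+1/L)^{L/2}$. Its tuned rate at fixed $T$ is $\Theta(1/L)$. The effective-depth rule and the merge coefficient of Zhang et al. (2026) both give $L^{-3/2}$ here, so neither is a valid general law for linear networks.

**Parallel branches.** For $k$ plain chains of depth $L$, summed with weights $k^{-1/2}$,

$$
\tau(G)=\Theta\big(\min\{L^{-1},\ \sqrt k\,L^{-3/2}\}\big) \tag{3}
$$

(Appendix C.4). All these graphs have the same minimal path length.

## 5 Conclusion

For wide linear networks, the exponent of the tuned learning rate can be computed from the graph alone. In residual chains it depends on the number $L$ of trained layers and on the accumulated branch variance $D$. The relevant scale is $1/(L\sqrt D)$ for short runs and $1/(LD)$ for runs that must stay stable until convergence. The $-3/2$ law is the short-run case with $D\asymp L$.

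## 6 Limitations and Future Work

**Model.** The theorems concern linear activations, scalar outputs and full-batch gradient descent, with the width sent to infinity first. We claim nothing for ReLU networks, attention or adaptive optimizers, and we report no experiments.

**The sweep.** Rates above the first divergence are not considered. Some such convention is needed: for whitened least squares, the single rate $1/L$ lands exactly on the minimizer in one step. Theorem 3 also shows that the relative gap between learning and divergence closes as $L$ grows. Transferring the tuned rate therefore need not transfer the loss.

**Long runs.** The lower bound in Theorem 4 uses $\gamma\asymp\sqrt D$. We do not prove a matching lower bound for plain networks at $\gamma=1$. For general graphs at polynomial horizons, we locate the onset of learning but not the divergence threshold.

## Appendix A. Reduction to a Monotone System

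### A.1 The infinite-width limit

Define the backward vectors $b_e=\omega_ev+\sum_{k>e}M_{ke}W_k^*b_k$. A step of gradient descent is

$$
W_e\leftarrow W_e+\eta\gamma\,b_e\,a_e(g_t)^*,\qquad g_t=-\nabla\mathcal L(w_t). \tag{4}
$$

Let $\mathcal H$ be the real Hilbert space whose orthonormal basis consists of the words $i_1\cdots i_p\mathsf r$. Here $p\ge0$, the letters lie in $\mathcal I$, and the root $\mathsf r$ lies in $\{u_1,\dots,u_d,v\}$. Let $S_i$ prepend the letter $i$, so that $S_i^*S_j=\delta_{ij}I$. Set

$$
W_i^0=\sigma_i(S_i+S_{-i}^*),\qquad Ux=\sum_jx_ju_j.
$$

Run (1) and (4) in $\mathcal H$ from $W^0$, and call the predictor $w_t(\eta)$. The operators $W_i^0$ preserve the root of a word, so $w_0=0$.

**Lemma 1.** *For fixed $G$ and $t$, the width-$n$ predictor converges in probability to $w_t(\eta)$, uniformly for $\eta$ in compact sets.*

*Proof.* We use Voiculescu's theorem (1991; see Nica and Speicher, 2006), in its real form. Independent matrices with i.i.d. $N(0,1/n)$ entries converge in $*$-distribution, in probability, to a free circular family. The operators $S_e+S_{-e}^*$ form such a family for the state $\varphi(P)=\langle v,Pv\rangle$.

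At width $n$, the roots are Gaussian vectors independent of the matrices. So for every polynomial $P$ in the initial matrices and their transposes, $\langle\mathsf r,P\mathsf r'\rangle\to\delta_{\mathsf r\mathsf r'}\varphi(P)$. This is also its value in $\mathcal H$.

By induction on $t$, every vector in (4) is a finite combination of vectors $P\mathsf r$. The coefficients, and the predictor, are continuous functions of $\eta$ and of finitely many such inner products. These functions are the same at every width and in $\mathcal H$. ∎

### A.2 The ascent

We order vectors and operators entrywise in the word basis. The embedding is rotation invariant in law, so we may choose input coordinates in which $g:=-\nabla\mathcal L(0)=d^{-1/2}(1,\dots,1)$. Then $u:=Ug$ is a nonnegative unit vector.

Put $z_e=a_e(g)$, $z_{-e}=b_e$ and $W_{-e}=W_e^*$. The two passes become one equation:

$$
z_i=\mathsf M_{iu}u+\mathsf M_{iv}v+\sum_{j\in\mathcal I}\mathsf M_{ij}W_jz_j. \tag{5}
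$$

Let $F(W)=\langle v,\sum_e\omega_eW_ez_e\rangle$. The *ascent* with step $\eta$ is gradient ascent on $F$ from $W^0$:

$$
W_i(t+1)=W_i(t)+\eta\,z_{-i}(t)z_i(t)^*.
$$

Write $F_t(\eta)=F(W(t))$ and $K_t=|\nabla F(W(t))|^2=\sum_e|z_e(t)|^2|z_{-e}(t)|^2$. Note that $|z_i(0)|^2=h_i^0$.

On nonnegative weights, $F$, $z_i$ and $\nabla F$ are nonnegative and increasing in $W$. This has three consequences.

- **(M1)** All these quantities increase with $t$. For $t\ge1$, $F_t$ is a nonzero polynomial in $\eta$ with nonnegative coefficients and no constant term. Hence $F_t(k\eta)\ge kF_t(\eta)$ for $k\ge1$.
- **(M2)** From any nonnegative weights, $k$ steps of size $\eta$ dominate one step of size $k\eta$.
- **(M3)** $\eta K_t\le F_{t+1}-F_t\le\eta K_{t+1}$. To see this, integrate $\nabla F$ along the step.

### A.3 From the ascent to the sweep

Fix $\varepsilon\in(0,1/2]$. We take $\varepsilon=1/2$ except in Appendix D. Choose $r\in(0,1]$ such that

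$$
(1-\varepsilon)g\le-\nabla\mathcal L(w)\le(1+\varepsilon)g\quad\text{whenever }w\ge0\text{ and }\langle g,w\rangle\le r. \tag{6}
$$

Choose $B\ge2$ such that $\mathcal L(w)>\bar{\mathcal L}$ for $|w|\ge B$. Put

$$
Q=3B/r,\qquad y_t=\langle g,w_t\rangle,\qquad Y_t(\eta)=\gamma F_t(\gamma\eta).
$$

A run with $y_t\ge B$ has diverged.

Suppose $y_s\le r$ for all $s<t$. By (4), (6) and induction, the weights of gradient descent increase up to time $t$. They also lie between those of the ascents with steps $(1\pm\varepsilon)\gamma\eta$. Therefore

$$
y_s\le r\text{ for all }s<t\quad\Longrightarrow\quad Y_t((1-\varepsilon)\eta)\le y_t\le Y_t((1+\varepsilon)\eta). \tag{7}
$$

**Lemma 2.**

*(a) There is $\eta'\le\eta_{\max}(T)$ with $Y_T(\eta'/2)\le r$ and $\mathcal L(w_T(\eta'))\le\mathcal L(0)-r/2$. Every $\eta$ that lowers the loss by $r/2$ in $T$ steps, in particular $\eta^\star(T)$, satisfies $Y_T((1+\varepsilon)\eta)\ge r/3$.*

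*(b) If $Y_N(\eta)\ge r$, then $\eta_{\max}(N)\le Q^N\eta$.*

*Proof.* (a) Let $\eta'$ be the smallest rate with $\max_{t\le T}y_t=r$. It exists by continuity and (7), and $y_T(\eta')=r$. For $\eta\le\eta'$ and $t\le T$, integrating (6) from $0$ to $w_t$ gives

$$
\tfrac12y_t\le\mathcal L(0)-\mathcal L(w_t)\le\tfrac32y_t.
$$

With (7), this proves the claims about $\eta'$. A rate that lowers the loss by $r/2$ is either at least $\eta'$, or is smaller and has $y_T\ge r/3$. In both cases (7) gives the last claim.

(b) Define $\eta_t$ by $Y_t(\frac32\eta_t)=r$, and put $\eta_0=\infty$. Let $t\le N$ be the largest index with $Q\eta_t\le\eta_{t-1}$. At the rate $Q\eta_t$, (7) gives $y_s\le r$ for all $s<t$. Then (7) and (M1) give $y_t\ge Y_t(Q\eta_t/2)\ge Qr/3=B$. By maximality of $t$, we have $Q\eta_t\le Q^{N-t+1}\eta_N\le Q^N\eta$. ∎

## Appendix B. Proof of the Graph Law

### B.1 The program describes an implicit step

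Consider numbers $h_i$ and nonnegative vectors $\zeta_i\in\mathcal H$ such that

$$
|\zeta_i|^2\le h_i,\qquad
\zeta_i\ge\mathsf M_{iu}u+\mathsf M_{iv}v+\sum_j\mathsf M_{ij}\big(W_j^0\zeta_j+s\,h_j\,\zeta_{-j}\big). \tag{8}
$$

With equalities, the $\zeta_i$ are the features of a solution of $W=W^0+s\nabla F(W)$.

**Lemma 3.** *A number $s$ is feasible if and only if (8) and (P4) have a common solution.*

*Proof.* For a nonnegative array $X$, write

$$
[X\zeta]_i=X_{iu}u+X_{iv}v+\sum_j\sigma_jX_{ij}S_j\zeta_j.
$$

The summands are orthogonal, and $S_{-i}^*[X\zeta]_i=\sigma_iX_{i,-i}\zeta_{-i}$.

Suppose (P1)–(P4) hold. Define $\zeta$ by $\zeta=[X\zeta]$, recursively in the word length. By (P3) and induction on the length, $|\zeta_i|^2\le h_i$. By (P2),

$$
W_j^0\zeta_j+sh_j\zeta_{-j}\le\sigma_jS_j\zeta_j+q_j[X\zeta]_{-j}.
$$

So the right side of the second inequality in (8) is at most $[X'\zeta]_i$, where $X'$ is the right side of (P1). Since $X'\le X$, (8) holds.

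Conversely, suppose (8) and (P4) hold. Start from $X^{(0)}=0$. Define $q^{(p)}$ from $X^{(p)}$ by equality in (P2). Let $X^{(p+1)}$ be the right side of (P1) at $(q^{(p)},X^{(p)})$. The computation above, with the inequalities reversed, shows that $\zeta\ge[X^{(p)}\zeta]$ implies $\zeta\ge[X^{(p+1)}\zeta]$.

The sequence $X^{(p)}$ increases. It is bounded, because $\sigma_j>0$ and $\zeta_j\ge z_j(0)\ne0$. Its limit satisfies (P1), (P2) and $\zeta\ge[X\zeta]$. Replacing $h_i$ by $|\zeta_i|^2$ preserves (P2) and (P4), and gives (P3) by orthogonality. ∎

**Lemma 4.** *If (8) holds and $\eta T\le s$, then $F_T(\eta)\le\eta T\sum_eh_eh_{-e}$. Consequently, $F_T(\eta)\le\eta T/\tau$ whenever $\eta T<\tau$.*

*Proof.* Suppose $0\le W_i\le W_i^0+s\zeta_{-i}\zeta_i^*$ for all $i$. Comparing (5) with (8) along the graph gives $z_i\le\zeta_i$. By induction, $W_i(t)\le W_i^0+\eta t\,\zeta_{-i}\zeta_i^*$ and $z_i(t)\le\zeta_i$ for all $t\le T$. The first claim follows from (M3). For the second, use Lemma 3 and (P4), and let $s\uparrow\tau$. ∎

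### B.2 Operator norms and Neumann series

The next lemma combines the inequality of Haagerup (1979) and Bożejko (1999) with positivity.

**Lemma 5.** *Let $P$ be a polynomial of degree at most $k$ in the $W_i^0$ with nonnegative coefficients. For every nonzero $\xi\ge0$,*

$$
\|P\|\le(k+1)^{3/2}\,|P\xi|/|\xi|.
$$

*Proof.* For a string $\mathbf i=i_1\cdots i_p$, let

$$
\Omega(\mathbf i)=\sum_{l=0}^pS_{i_1}\cdots S_{i_l}S^*_{-i_{l+1}}\cdots S^*_{-i_p}.
$$

Then $(S_j+S_{-j}^*)\Omega(\mathbf i)=\Omega(j\mathbf i)+\mathbf 1_{\{i_1=-j\}}\Omega(i_2\cdots i_p)$. Hence $P=\sum x_{\mathbf i}\Omega(\mathbf i)$, with $x_{\mathbf i}\ge0$ and strings of length at most $k$.

For fixed $p$ and $l$, the corresponding part of $P$ is a scalar matrix placed between two families of isometries with orthogonal ranges. Its norm is at most $(\sum_{|\mathbf i|=p}x_{\mathbf i}^2)^{1/2}$. Summing over $l$ and $p$ gives $\|P\|\le(k+1)^{3/2}\|x\|_2$.

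Finally, $P\xi\ge\sum x_{\mathbf i}S_{i_1}\cdots S_{i_p}\xi$, and all summands are nonnegative. So $|P\xi|\ge\|x\|_2|\xi|$. ∎

Restrict $\mathsf M$ to $\mathcal I\times\mathcal I$, view $W^0$ as block diagonal, and put $J=(I-\mathsf MW^0)^{-1}\mathsf M$. The entry $J_{ij}$ is the sum over paths from $j$ to $i$ at initialization. It is a polynomial of degree less than $m$ with nonnegative coefficients. By (5), for any weights,

$$
z_i=z_i(0)+\sum_jJ_{ij}(W_j-W_j^0)z_j. \tag{9}
$$

Define an operator $A_h$ on $\mathcal H^{\mathcal I}$ by $(A_h\xi)_i=\sum_jJ_{ij}h_j\xi_{-j}$. If the series

$$
\zeta=\sum_{p\ge0}(sA_h)^pz(0) \tag{10}
$$

converges, it satisfies the second relation in (8) with equality.

Taking $h=4h^0$ and $s$ small shows that $\tau>0$. Lemma 4 and (M3) give $\tau\le1/K_0$. Also, $z_i(0)\ge J_{ij}W_j^0z_j(0)$, so Lemma 5 gives $\|J_{ij}\|\le m^{3/2}\sigma_j^{-1}(h_i^0/h_j^0)^{1/2}$. Under the polynomial bounds of Sec. 3.3, an inverse polynomial $s$ is therefore feasible.

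### B.3 A slow ascent yields a feasible point

**Lemma 6.** *If $N\ge1$ and $F_{2N}(\eta)\le1$, then $\eta\le128\,\mathfrak m^{8/N}\tau$.*

*Proof.* We may assume $\eta\ge\tau\ge1/\mathfrak m$. Put $h_i(t)=|z_i(t)|^2$. By (M3), $\eta K_t\le1$ for $t<2N$. Since $h_i(t)h_{-i}(0)\le K_t$,

$$
\mathfrak m^{-1}\le h_i(t)\le\mathfrak m^2\qquad(t<2N).
$$

*Step 1: averaging over time.* By (9) and monotonicity, $z(t+1)\ge\eta A_{h(t)}z(t)$. Iterating gives $z(t+p)\ge\eta^pA_{h(t)}^pz(0)$.

Let $\bar h_i$ be the geometric mean of $h_i(0),\dots,h_i(N-1)$. The function $h\mapsto|(A_h^pz(0))_i|^2$ is a polynomial with nonnegative coefficients. We apply Hölder's inequality to it, as in Kingman (1961). For $0\le p\le N$,

$$
\eta^{2p}\,|(A_{\bar h}^pz(0))_i|^2\le\prod_{t=0}^{N-1}h_i(t+p)^{1/N}\le\mathfrak m^{3p/N}\,\bar h_i.
$$

So the operator $A=\eta\,\mathfrak m^{-3/(2N)}A_{\bar h}$ satisfies

$$
|(A^pz(0))_i|^2\le\bar h_i\qquad(0\le p\le N). \tag{11}
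$$

*Step 2: higher powers.* Each entry $(A^N)_{ij}$ is a polynomial of degree at most $mN$ with nonnegative coefficients. By (11), $|(A^N)_{ij}z_j(0)|\le\mathfrak m$. Lemma 5 then gives

$$
\|A^N\|\le2m\,(mN+1)^{3/2}\,\mathfrak m^{3/2}\le2^{5/2}N^{3/2}\mathfrak m^4.
$$

For $p'<N$, (11) also gives $|A^{p'}z(0)|\le\sqrt{2m}\,\mathfrak m\le\sqrt2\,\mathfrak m^2\,\bar h_i^{1/2}$. Put $\theta=8\,\mathfrak m^{6/N}$. For $p=kN+p'$ with $k\ge1$,

$$
|(A^pz(0))_i|\le(8N^{3/2}\mathfrak m^6)^k\,\bar h_i^{1/2}\le\theta^p\,\bar h_i^{1/2}.
$$

By (11), the last bound also holds for $p<N$.

*Step 3: feasibility.* Take $h=4\bar h$ and $s=\eta\,\mathfrak m^{-3/(2N)}/(16\theta)$, so that $sA_h=A/(4\theta)$. The series (10) converges and $|\zeta_i|\le\frac43\bar h_i^{1/2}$, so (8) holds. Moreover $s\sum_eh_eh_{-e}\le\eta K_{N-1}\le1$. By Lemma 3, $\tau\ge s\ge\eta/(128\,\mathfrak m^{8/N})$. ∎

### B.4 Completion of the proof of Theorem 1

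Here $Y_t=F_t$. Put $c_0=r/2$. By Lemmas 2(a) and 4, every rate that lowers the loss by $c_0$ in $T$ steps is at least $2r\tau/(9T)$. This gives both lower bounds.

Let $N=\min\{\lfloor T/2\rfloor,\lceil\sqrt{\log\mathfrak m}\,\rceil\}$ and $\eta=129\,\mathfrak m^{8/N}\tau$. Lemma 6 gives $F_{2N}(\eta)>1\ge r$. By Lemma 2(b), $\eta_{\max}(T)\le\eta_{\max}(2N)\le Q^{2N}\eta$, which is the stated upper bound.

Finally, let $N=\lceil\log\mathfrak m\rceil$ and $k=\lfloor T/(2N)\rfloor\ge1$. By (M2), the rate $\eta'$ of Lemma 2(a) satisfies $F_{2N}(k\eta'/2)\le F_T(\eta'/2)\le1$. Lemma 6 gives $\eta'\le C\tau\log\mathfrak m/T$. ∎

## Appendix C. Proof of the Scaling Law for Residual Networks

Write $V_\ell=\rho I+W_\ell$. Then

$$
a_\ell=V_{\ell-1}\cdots V_1u,\qquad b_\ell=V_{\ell+1}^*\cdots V_L^*v,\qquad F=\langle v,V_L\cdots V_1u\rangle.
$$

At initialization $|a_\ell|=|b_\ell|=1$. The nonzero entries of $J$ are products of consecutive blocks $V_\ell^0$, and their adjoints.

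### C.1 Propagation at initialization

Square-root growth for products of free variables goes back to Kargin (2007). We need a bound that is uniform in $\beta$.

**Lemma 7.** *$\|J_{ij}\|\le7\sqrt D$ for all $i,j$.*

*Proof.* Let $\psi(x)=\sum_{p\ge1}\varphi((V^*V)^p)x^p$ for one initial block $V$. The information-plus-noise equation of Dozier and Silverstein (2007), for square matrices, reads

$$
(1+\psi)(\nu^2-\rho^2x)=\nu,\qquad \nu=1-\beta^2x(1+\psi).
$$

Define $\chi$, the reciprocal of the $S$-transform, by $\psi=x(1+\psi)\chi(\psi)$. Substituting shows that $Z=\chi-\beta^2\psi$ satisfies $Z^2-Z=\rho^2\beta^2\psi$. Thus

$$
\chi(\psi)=\beta^2\psi+\tfrac12\Big(1+\sqrt{1+4\rho^2\beta^2\psi}\Big).
$$

Since $4\rho^2\beta^2\le1$, this function is analytic for $|\psi|<1$, and there $|\chi|\le1+3\beta^2|\psi|$.

The $S$-transform is multiplicative over free factors (Nica and Speicher, 2006). For a product $\Pi$ of $k\le L$ initial blocks, the moment series of $\Pi^*\Pi$ therefore solves $\psi=x(1+\psi)\chi(\psi)^k$. Lagrange inversion and Cauchy's estimate on $|\psi|=1/D$ give

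$$
\varphi((\Pi^*\Pi)^p)=\tfrac1p\,[\psi^{p-1}]\big((1+\psi)\chi(\psi)^k\big)^p\le(2e^3D)^p.
$$

Apply Lemma 5 to $(\Pi^*\Pi)^p$ with $\xi=v$, and let $p\to\infty$. This gives $\|\Pi\|^2\le2e^3D\le49D$. ∎

Take $h_i=4$ and $s=1/(56L\sqrt D)$. Then $sA_h$ has norm at most $1/2$ for the norm $\max_i|\xi_i|$. So (10) solves (8), and (P4) holds. By Lemmas 3 and 4,

$$
\tau\ge\frac1{56L\sqrt D},\qquad\text{and}\qquad F_T(\eta)\le16L\eta T\ \text{ if }\ \eta T\le\frac1{56L\sqrt D}. \tag{12}
$$

For arbitrary weights, let $\Delta^2=\sum_\ell\|W_\ell-W_\ell^0\|_{\rm HS}^2$. Identity (9) holds for any input. Lemma 7 and the discrete Gronwall inequality give, for $|x|=1$,

$$
|a_\ell(x)-a_\ell^0(x)|,\ \ |b_\ell-b_\ell^0|\ \le\ e^{7\sqrt{LD}\,\Delta}-1. \tag{13}
$$

### C.2 The output amplifies the next update

**Lemma 8.** *Let $W\ge W^0$ and $W'\ge W+\delta\nabla F(W)$ with $\delta>0$. Then $F(W')\ge F(W)+\delta L$, and for every $1\le j\le L$,*

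$$
F(W')\ge F(W)+\frac{\delta L}{2j}\Big(\frac{\delta LD\,F(W)}{8j^2}\Big)^{j-1}. \tag{14}
$$

*Proof.* *Step 1: a product inequality.* We show by induction that a product $\Pi$ of $k$ consecutive blocks satisfies

$$
\Pi\Pi^*\Pi\ge(1+\beta^2k)\,\Pi. \tag{15}
$$

Write $\Pi=V_\ell\Pi'$. Since $W\ge W^0$,

$$
V_\ell^*\ge(\rho I+\beta S_\ell^*)+\beta S_{-\ell},\qquad(\rho I+\beta S_\ell^*)V_\ell\ge I,\qquad V_\ell\,\beta S_{-\ell}\ge\beta^2I.
$$

Every block also satisfies $VV^*\ge I$, so $\Pi'\Pi'^*\ge I$. Inserting the two parts of $V_\ell^*$ gives

$$
\Pi\Pi^*\Pi\ge V_\ell\,\Pi'\Pi'^*\Pi'+V_\ell\,\beta S_{-\ell}\,\Pi\ge\big(1+\beta^2(k-1)\big)\Pi+\beta^2\Pi.
$$

*Step 2: overlaps.* For $k<\ell$, let $\Pi_{\ell k}=V_{\ell-1}\cdots V_{k+1}$. Then $a_\ell=\Pi_{\ell k}a_{k+1}$, $b_k=\Pi_{\ell k}^*b_{\ell-1}$ and $F=\langle b_{\ell-1},\Pi_{\ell k}a_{k+1}\rangle$. By (15),

$$
\langle a_\ell,\Pi_{\ell k}b_k\rangle\ge\big(1+\beta^2(\ell-k-1)\big)F\ge\frac{D(\ell-k)}{L+1}\,F.
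$$

The last inequality is linear in $\ell-k$ and holds at $\ell-k=1$ and at $\ell-k=L+1$.

*Step 3: expansion.* Expand the product of the blocks $V_\ell+\delta b_\ell a_\ell^*$. All terms are nonnegative. The coefficient of $\delta^j$ in the output is

$$
\sum_{\ell_1<\dots<\ell_j}|a_{\ell_1}|^2|b_{\ell_j}|^2\prod_{i<j}\langle a_{\ell_{i+1}},\Pi_{\ell_{i+1}\ell_i}b_{\ell_i}\rangle\ \ge\ \Big(\frac{DF}{2L}\Big)^{j-1}\binom{L+j-1}{2j-1}.
$$

Here we used $|a_\ell|,|b_\ell|\ge1$, and the fact that $\sum\prod_{i<j}(\ell_{i+1}-\ell_i)$ is the coefficient of $x^{L-j}$ in $(1-x)^{-2j}$. The binomial coefficient equals $L$ for $j=1$, and is always at least $(L/2j)^{2j-1}$. ∎

**Lemma 9.** *Let $L\ge3$.*

*(a) In Lemma 8, if $\delta LD\,F(W)\ge24\lambda^2$, then $F(W')\ge\delta LD/(6\lambda)$.*

*(b) If $T\ge2$ and $\eta TL\sqrt D\ge18B\lambda$, then $F_T(\eta)\ge B$.*

*(c) If $\sqrt D\,F_t(\eta)\ge\phi\ge1$, the ascent reaches the value $B$ within $160\,\phi^{-1/3}/(\eta L\sqrt D)+C\lambda$ further steps. In particular, $F_T(\eta)\ge B$ if $\eta TL\sqrt D\ge322$ and $T\ge C\lambda$.*

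*Proof.* (a) Use (14) with $j=\lceil\log_3D\rceil$. Then $1\le j\le\min\{L,\lambda\}$ and $3^{j-1}\ge D/3$.

(b) By (M2), it suffices to take two steps of size $\delta=\eta\lfloor T/2\rfloor\ge6B\lambda/(L\sqrt D)$. The first gives $F\ge\delta L$. Part (a) applies to the second and gives $F\ge B\sqrt D$.

(c) By (14) with $j=3$, a step of size $\delta\ge32\,\phi^{-1/3}/(L\sqrt D)$ raises the lower bound on $\sqrt DF$ from $\phi$ to $2\phi$. By (M2), so do $\lceil\delta/\eta\rceil$ steps of size $\eta$. Sum over the at most $\lceil\log_2(B\sqrt D)\rceil$ doublings needed, using $32/(1-2^{-1/3})<160$. For the last claim, the level $\phi=1$ is reached after $\lceil1/(\eta L\sqrt D)\rceil$ steps. ∎

### C.3 Divergence of gradient descent

**Lemma 10.** *There is $C_\varepsilon$, independent of $L,\beta,\gamma,T$, such that if $Y_T((1-\varepsilon)\eta)\ge B$ and $\eta\ge C_\varepsilon\lambda^2/(LD)$, then $\eta_{\max}(T)\le\eta$.*

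*Proof.* By (7), there is a first step $t\le T$ with $y_t>r$. If $Y_t((1-\varepsilon)\eta)\ge B$, then $y_t\ge B$ and we are done.

Otherwise $t<T$, and (M1) gives $Y_t((1+\varepsilon)\eta/Q)<r$. So $\max_{s\le t}y_s<r$ at the rate $\eta/Q$. By continuity, some $\tilde\eta\in[\eta/Q,\eta]$ has $\max_{s\le t}y_s=y_t=r$.

At that rate, the weights at time $t$ satisfy $W\ge W^0$ and $F(W)=r/\gamma$. By (6), the next step dominates an ascent step of size $\delta=\gamma\tilde\eta/2$. For large $C_\varepsilon$ we have $\delta LD\,F(W)=r\tilde\eta LD/2\ge24\lambda^2$. Lemma 9(a) then gives $y_{t+1}\ge\gamma^2\tilde\eta LD/(12\lambda)\ge B$. ∎

### C.4 Completion of the proof of Theorem 2

The lower bound on $\tau$ is (12). Lemmas 4 and 9(c) give $\tau\le322/(L\sqrt D)$.

By Lemma 2(a), $\gamma F_T(\frac32\gamma\eta^\star)\ge r/3$. By (12), either $\frac32\gamma\eta^\star T>1/(56L\sqrt D)$ or $24\gamma^2L\eta^\star T\ge r/3$. This is the lower bound on $\eta^\star$. The upper bounds follow from Lemma 10 together with Lemma 9(b) or 9(c). ∎

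**Proof of (3).** Under the ascent the $k$ chains evolve separately, and the output is $\sqrt k\,F_t(\eta/\sqrt k)$. Lemmas 4 and 9(c), with $\tau\le1/K_0=1/L$, give the upper bound. For the lower bound, take in each chain the solution of (8) used in (12), and multiply its backward vectors by $k^{-1/2}$. With $h_e=4$ and $h_{-e}=4/k$, this solves (8) and (P4) for $s=\min\{1/(16L),\sqrt k/(56L\sqrt D)\}$. ∎

## Appendix D. Proof of the Scaling Law for MLPs

Here $\beta=\gamma=1$ and $D=L+1$. Define

$$
\Phi_{L,T}(x)=\sqrt L\,F_T\big(x/(TL^{3/2})\big),\qquad
\kappa=\sup\Big\{x:\limsup_{L,T\to\infty}\Phi_{L,T}(x)<\infty\Big\}.
$$

The ascent depends on the loss only through the unit vector $u$, so $\kappa$ is an absolute constant. By (12), $\Phi_{L,T}(1/80)\le1$. With Lemma 9(c), this gives $1/80\le\kappa\le322$.

### D.1 Convergence below $\kappa$

**Lemma 11.** *For $0\le x<\kappa$, $\Phi_{L,T}(x)$ converges to a limit $\Phi(x)$ as $L,T\to\infty$.*

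*Proof.* Let $f_p(L,T)$ be the coefficient of $\eta^p$ in $F_T(\eta)$.

*Step 1: a recursion in depth.* View $a_\ell$ and $b_\ell$ as columns indexed by $t=0,\dots,T$, with Gram matrices $H_\ell$ and $H_\ell'$. Write $H^<$ for the strictly lower triangular part of $H$. The ascent gives $a_{\ell+1}=S_\ell a_\ell+S_{-\ell}^*a_\ell+\eta H_\ell^<b_\ell$. We claim that

$$
a_{\ell+1}=S_\ell a_\ell+R_\ell b_\ell,\qquad b_{\ell-1}=S_{-\ell}b_\ell+R_\ell'a_\ell
$$

for strictly lower triangular scalar matrices $R_\ell,R_\ell'$.

The first identity holds at $\ell=1$, with $H_1=\mathbf{11}^\top$ and $R_1=\eta H_1^<$. The first identity at $\ell$ and the second at $\ell+1$ give

$$
a_{\ell+1}=N_\ell\big(S_\ell a_\ell+R_\ell S_{-\ell-1}b_{\ell+1}\big),\qquad N_\ell=(I-R_\ell R'_{\ell+1})^{-1}.
$$

Applying $S_{-\ell-1}^*$ yields the first identity at $\ell+1$. Together with orthogonality, we obtain

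$$
R_{\ell+1}=N_\ell R_\ell+\eta H_{\ell+1}^<,\qquad
H_{\ell+1}=N_\ell\big(H_\ell+R_\ell H'_{\ell+1}R_\ell^\top\big)N_\ell^\top. \tag{16}
$$

Row $t$ of this argument uses the second identity only in rows before $t$. The mirror argument starts at $\ell=L$ and handles $R'$ and $H'$. So the claim follows by induction on $t$, and within each $t$ by induction on $\ell$. Since $b_L=v$, we have $F_T=(R_L\mathbf 1)_T$.

*Step 2: polynomial dependence on $L$.* The matrices $R_\ell,R'_\ell$ vanish at $\eta=0$. By (16), the coefficients of $\eta^p$ in $R_{\ell+1}-R_\ell$ and $H_{\ell+1}-H_\ell$ are fixed polynomials in coefficients of lower order. The same holds for the mirror recursion. By induction on $p$ and summation over $\ell$, all coefficients are polynomials in $(\ell,L)$. Hence $f_p(\cdot,T)$ is a polynomial. Since $\Phi_{L,T}(1/80)\le1$, its degree is at most $(3p-1)/2$.

*Step 3: polynomial dependence on $T$.* Let $\mathcal E$ act on polynomial functions of the weights by composition with one ascent step. Then $F_T=(\mathcal E^TF)(W^0)$, and $\mathcal E-I$ raises the order in $\eta$. The binomial theorem gives

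$$
f_p(L,T)=\sum_{k\le p}\binom Tk f_{p,k}(L),
$$

where $f_{p,k}(L)$ is a fixed linear combination of $f_p(L,0),\dots,f_p(L,k)$.

Therefore each coefficient $f_p(L,T)/(T^pL^{(3p-1)/2})$ of $\Phi_{L,T}$ converges. The coefficients are nonnegative, and $\Phi_{L,T}(x')$ is eventually bounded for $x<x'<\kappa$. Dominated convergence finishes the proof. ∎

### D.2 Blow-up at $\kappa$

**Lemma 12.** *$\Phi(x)\to\infty$ as $x\uparrow\kappa$.*

*Proof.* Suppose $\Phi<b$ on $[0,\kappa)$. For small $\epsilon>0$, put

$$
x=\kappa+\epsilon,\qquad\eta=x/(TL^{3/2}),\qquad t_0=\lfloor T(\kappa-\epsilon)/x\rfloor.
$$

For large $L$ and $T$, Lemma 11 gives $\sqrt LF_{t_0}(\eta)\le b$. By Cauchy–Schwarz and (M3), the distance from initialization satisfies $\Delta_{t_0}^2\le\eta t_0F_{t_0}$. So $L\Delta_{t_0}\le\sqrt{\kappa b}$.

While $L\Delta_t\le\sqrt{\kappa b}+1$, (13) gives $K_t\le b'L$, where $b'=e^{40(\sqrt{\kappa b}+1)}$. Each step then increases $L\Delta_t$ by at most $\sqrt{b'}\,x/T$. The remaining $T-t_0$ steps add at most $\sqrt{b'}(2\epsilon+x/T)$, which is less than $1$ for small $\epsilon$ and large $T$.

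Hence $K_T\le b'L$, and (M3) gives $\Phi_{L,T}(x)\le b'x$. This contradicts $x>\kappa$. ∎

### D.3 Completion of the proof of Theorem 3

Fix $\varepsilon\in(0,1/2]$, with $r$ as in (6).

If $x<\kappa$, then $F_T(x/(TL^{3/2}))=O(L^{-1/2})$. By Lemma 2(a), eventually $(1+\varepsilon)\,TL^{3/2}\eta^\star(T)\ge x$.

Now let $x>\kappa$ and run the ascent with step $x/(TL^{3/2})$. Choose $\phi\ge1$ with $160\,\phi^{-1/3}\le x-\kappa$. By Lemma 12, choose $x'<\kappa$ with $\Phi(x')>\phi$. By Lemma 11, $\sqrt DF\ge\phi$ after $\lceil Tx'/x\rceil$ steps, for large $L$. By Lemma 9(c), the ascent reaches $B$ within

$$
T\,\frac{x'+x-\kappa}{x}+O(\log L)
$$

steps in total. This is eventually at most $T$, because $T/\log L\to\infty$.

Since $T\log^2L/\sqrt L\to0$, Lemma 10 applies and gives $(1-\varepsilon)\,TL^{3/2}\eta_{\max}(T)\le x$. Let $x\to\kappa$ and $\varepsilon\to0$ in both bounds. ∎

## Appendix E. Proof of the Scaling Law for Long Runs

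The upper bound in Theorem 4 is Theorem 2 with $T\ge\sqrt D$.

For the converse, let $\mathcal L$ be $\mu$-strongly convex with $\Lambda$-Lipschitz gradient. Put $\theta=\eta\gamma^2L$ and assume $\theta\le1/(8\Lambda)$. Let $\mathcal B$ be the ball $\Delta\le1/(77\sqrt{LD})$. By (13), throughout $\mathcal B$,

$$
|a_\ell(x)-a_\ell^0(x)|\le|x|/10,\qquad|b_\ell-b_\ell^0|\le1/10.
$$

Suppose $W(t)$ and $W(t+1)$ lie in $\mathcal B$. Let $a_\ell^s,b_\ell^s$ be the features along the segment between them, and let $a_\ell,b_\ell$ be those at $W(t)$. Then

$$
\langle x,w_{t+1}-w_t\rangle=\eta\gamma^2\int_0^1\sum_\ell\langle b_\ell^s,b_\ell\rangle\,\langle a_\ell^s(x),a_\ell(g_t)\rangle\,ds.
$$

Hence $\langle g_t,w_{t+1}-w_t\rangle\ge\theta|g_t|^2/2$ and $|w_{t+1}-w_t|\le2\theta|g_t|$. Smoothness gives

$$
\mathcal L(w_{t+1})\le\mathcal L(w_t)-\theta|g_t|^2/4.
$$

By strong convexity, $\mathcal L-\min\mathcal L$ contracts by the factor $1-\mu\theta/2$.

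It remains to show that the iterates stay in $\mathcal B$. If $W(0),\dots,W(t)\in\mathcal B$, the contraction gives $|g_s|\le\sqrt{\Lambda/\mu}\,(1-\mu\theta/4)^s$ for $s\le t$. Step $s$ has length at most $2\eta\gamma\sqrt L\,|g_s|$. Therefore

$$
\Delta_{t+1}\le\frac{8\sqrt{\Lambda/\mu}}{\mu\,\gamma\sqrt L}.
$$

For $\gamma=C_0\sqrt D$ with $C_0=\max\{1,\,616\,\Lambda^{1/2}\mu^{-3/2}\}$, this places $W(t+1)$ in $\mathcal B$, which closes the induction. Since $\theta=C_0^2\,\eta LD$, the theorem follows. ∎
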